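# An Elementary Stability Proof for the Proper Implicit Super-Twisting Controller and Its Conditioned Variant

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampled integrator with zero-order hold, sampling time $T$, and a disturbance of slope at most $L$ is considered. Seeber and Andritsch showed that their implicit super-twisting controller brings the output into the band $|x|\le LT^2$ in finite time if its gains satisfy $k_1>\sqrt{k_2+L}$ and $k_2>L$. For bounded disturbances, sufficient control authority, and a stronger gain condition, they showed the same for a conditioned variant with actuator saturation. Both theorems are given short, self-contained proofs here. The first proof uses a Lyapunov function with hexagonal level sets, whose decrease is checked directly in discrete time by one inequality per pair of edges. The second rests on an identity that expresses the next control demand through a convex combination of the present input and disturbance. It also slightly relaxes the gain condition for the saturated case.

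*Key words:* super-twisting algorithm; implicit discretization; actuator saturation; Lyapunov function

## 1 Introduction

The super-twisting controller (STC) of Levant (1993) is a sliding mode controller that compensates Lipschitz continuous disturbances with a continuous input. Its digital implementation requires care, because explicit discretization introduces chattering. Building on Acary and Brogliato (2010), Brogliato et al. (2020) avoided this effect by an implicit discretization. Andritsch et al. (2024) modified that scheme so as to accommodate unbounded disturbances.

Actuator limits are a second practical concern, since they cause windup of the integral state. Seeber and Reichhartinger (2020) counteracted windup in continuous time by the conditioning technique of Hanus et al. (1987). Seeber and Andritsch (2025) brought the two developments together. They derived the modified controller as a proper implicit discretization, added a conditioned variant, and proved global finite-time convergence for both (their Theorems 3.4 and 4.4).

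Their proofs are considerably more involved than the statements. The first transfers the continuous-time Lyapunov function of Seeber and Horn (2017) to discrete time by nonsmooth analysis. The second treats the implicit saturated equations by nested case distinctions. Related results do not replace these arguments. Seeber (2024) analyzed implicit differentiators of arbitrary order, but in the super-twisting case his condition reads $k_1^2>8k_2$ in the present notation. Zapf, Moreno and Horn (2026) obtained a convex super-twisting Lyapunov function for one tuning by computer. Zapf, Andritsch, Fridman and Horn (2026) treated a PID-like controller for two gain designs, using an implicitly defined Lyapunov function and a computer-assisted certificate.

The present paper proves both theorems, for all gains that they admit, using elementary algebra and the mean value theorem. No earlier stability result is invoked. There are two new ingredients: a family of hexagons adapted to the condition $k_1^2>k_2+L$, and a one-step identity for the control demand that holds whether or not the actuator saturates.

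Several ideas are borrowed. The error coordinates are those of Seeber and Andritsch (2025). So is the plan, in the saturated case, of bounding the integral state, the output, and the demand in this order and of exploiting the slope of the square root. The use of convex level sets for implicit steps is taken from Brogliato et al. (2020), and it also underlies the decrease estimate of Zapf, Andritsch, Fridman and Horn (2026). Defining a Lyapunov function by an equation follows the implicit Lyapunov function method, see Polyakov et al. (2015). Polyhedral invariant sets are classical, see Blanchini (1999).

Section 2 describes the control loop and the existing proof. Sections 3 and 4 state the theorems without and with saturation. Section 5 normalizes the control laws, Section 6 contains the stability analysis, and Section 7 draws conclusions. The lemmas are proven in Appendix A.

**Notation:** For $y\in\mathbb R$ and $p,M>0$, write $\lfloor y\rceil^p=|y|^p\operatorname{sign}(y)$ and $\operatorname{sat}_M(y)=\max\{-M,\min\{M,y\}\}$. A statement holds *eventually* if it holds for all sufficiently large $k$.

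## 2 Motivation and Problem Statement

### 2.1 Sampled Control Loop

Let $T>0$ and $L\ge0$. The plant and the zero-order hold are
$$
\dot x=u+w,\qquad u(t)=u_k\quad\text{for }t\in[kT,(k+1)T),\quad k=0,1,\dots, \tag{1}
$$
where $w$ is Lipschitz continuous with $|\dot w|\le L$ almost everywhere. With $x_k=x(kT)$ and $w_k=\frac1T\int_{kT}^{(k+1)T}w(\tau)\,\mathrm d\tau$, integration gives
$$
x_{k+1}=x_k+T(u_k+w_k),\qquad |w_{k+1}-w_k|\le LT. \tag{2}
$$
The controllers below have an integral state $v_k$. The goal is to show that, for all initial values $x_0,v_0\in\mathbb R$, there is an integer $K\ge2$ with
$$
\begin{aligned}
&v_k=-w_{k-2},\quad x_k=T(w_{k-1}-w_{k-2})&&\text{for all }k\ge K,\\
&|x(t)|\le LT^2&&\text{for all }t\ge KT.
\end{aligned} \tag{3}
$$

### 2.2 State-of-the-Art Stability Proof

Without saturation, Seeber and Andritsch (2025) obtain (3) in four steps. They quote a strict Lyapunov function for the continuous-time loop and show that it is quasiconvex. They then prove, using Clarke gradients and results on nonsmooth quasiconvex functions, that such functions decrease along implicit Euler steps. A compactness argument makes the decrease uniform, and a further invariant set yields finite-time convergence (their Lemmas 6.2, 6.4, and 6.5). Below, Lemma 6.1 and a telescoping sum take the place of this chain.

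With saturation, they first show that the explicit control law solves the implicit equations, and then establish three nested invariant sets for the latter (their Lemmas 5.3 and 6.7). Below, three scalar inequalities are read off from the explicit law, and the implicit equations are not needed.

## 3 Implicit Super-Twisting Control without Actuator Saturation

For gains $k_1,k_2>0$, set $\lambda=k_2-k_1^2/4$ and
$$
\varphi(x)=\begin{cases}2x/T & |x|\le k_2T^2\\[2pt] \bigl(2\lambda T+k_1\sqrt{|x|-\lambda T^2}\bigr)\operatorname{sign}(x) & |x|>k_2T^2.\end{cases}
$$
The proper implicit STC in explicit form (Seeber and Andritsch, 2025, Eq. (13)) is
$$
u_k=v_k-\varphi(x_k),\qquad v_{k+1}=v_k-\operatorname{sat}_{k_2T}(x_k/T). \tag{4}
$$
The following is Theorem 3.4 of that paper. It is proven in Section 6.1.

**Theorem 3.1.** *Let $T>0$ and $L\ge 0$, and let $w$ be Lipschitz continuous with constant $L$. If*
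$$
k_1>\sqrt{k_2+L},\qquad k_2>L, \tag{5}
$$
*then every trajectory of the closed loop (1), (4) satisfies (3) for some $K$.*

## 4 Implicit Conditioned Super-Twisting Control with Actuator Saturation

For an input bound $U>0$, the conditioned controller (Seeber and Andritsch, 2025, Eq. (18)) is
$$
\hat u_k=v_k-\varphi(x_k),\qquad u_k=\operatorname{sat}_U(\hat u_k),\qquad v_{k+1}=v_k+\operatorname{sat}_{k_2T}\Bigl(\frac{u_k-v_k}{2}\Bigr). \tag{6}
$$
The quantity $\hat u_k$ is called the demand. The next theorem is proven in Section 6.2.

**Theorem 4.1.** *Let $T>0$ and $L,W\ge0$, and let $w$ be Lipschitz continuous with constant $L$ and satisfy $|w|\le W$. If*
$$
U>W+k_2T,\qquad k_1>\sqrt{2k_2\,\frac{U+W-k_2T}{U-W-k_2T}},\qquad k_2>L, \tag{7}
$$
*then every trajectory of the closed loop (1), (6) satisfies (3) for some $K$.*

**Remark 4.2.** Theorem 4.4 of Seeber and Andritsch (2025) has the numerator $U+W$ in place of $U+W-k_2T$ and is otherwise the same. It therefore follows from Theorem 4.1.

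## 5 Normalization of the Control Laws

Replace $x(t)$, $u(t)$, $w(t)$ by $x(Tt)/T$, $u(Tt)$, $w(Tt)$, and replace $k_1,k_2,L$ by $k_1\sqrt T,\,k_2T,\,LT$. This leaves $u_k,v_k,w_k,U,W$ unchanged and turns (1)–(7) into the same relations with unit sampling time. Hence, **$T=1$ is assumed from here on.**

Define the odd functions $\sigma=\operatorname{sat}_{k_2}$ and
$$
\rho(x)=\begin{cases}0&|x|\le k_2\\ \bigl(\sqrt{|x|-\lambda}-k_1/2\bigr)\operatorname{sign}(x)&|x|>k_2,\end{cases}\qquad\psi=\sigma+k_1\rho .
$$
The following lemma, proven in Appendix A.1, collects all that is needed about the nonlinearity.

**Lemma 5.1.** *Let $k_1,k_2>0$. Then:*

*(a) $\varphi=\sigma+\psi$, and $\sigma(\varphi(x)/2)=\sigma(x)$ for all $x$.*

*(b) $x-\psi(x)=\lfloor\rho(x)\rceil^2$. This function is nondecreasing, and it has the sign of $x$ for $|x|>k_2$.*

*(c) $\psi$ is a continuously differentiable, increasing bijection of $\mathbb R$. Its slope $\psi'(x)=k_1/(k_1+2|\rho(x)|)\le1$ is nonincreasing in $|x|$.*

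## 6 Stability Analysis

### 6.1 Unsaturated Control Input

Consider the error coordinates
$$
z_{k+1}=x_k-\psi(x_k),\qquad q_k=v_k+w_{k-2}.
$$
By Lemma 5.1(a), the controller (4) reads $v_{k+1}=v_k-\sigma(x_k)$, $u_k=v_{k+1}-\psi(x_k)$. Hence (2) gives
$$
x_k=z_k+v_k+w_{k-1}\qquad(k\ge1). \tag{8}
$$
Subtract $\psi(x_k)=\sigma(x_k)+k_1\lfloor z_{k+1}\rceil^{1/2}$, which holds by Lemma 5.1(b), from both sides. Solving for the earlier state yields, for $k\ge2$,
$$
z_k=z_{k+1}+k_1\lfloor z_{k+1}\rceil^{1/2}-q_{k+1},\qquad q_k=q_{k+1}+d_k, \tag{9}
$$
with $d_k=\sigma(x_k)-(w_{k-1}-w_{k-2})$. Since $z_{k+1}\neq0$ implies $\sigma(x_k)=k_2\operatorname{sign}(z_{k+1})$,
$$
|d_k|\le k_2+L,\qquad d_k\operatorname{sign}(z_{k+1})\ge k_2-L\quad\text{if }z_{k+1}\ne0. \tag{10}
$$

Using (5), fix a constant $c$ with $k_2+L<c<k_1^2$. For $r>0$, define
$$
N_r(z,q)=\max\{c|z|,\;r|q|,\;|cz-rq|\}=\begin{cases}\max\{c|z|,\,r|q|\}&zq\ge0\\ c|z|+r|q|&zq<0.\end{cases} \tag{11}
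$$
The set $\{N_r\le r^2\}$ is the hexagon with vertices $\pm(0,r)$, $\pm(r^2/c,r)$, $\pm(r^2/c,0)$.

Let $(z,q)\ne(0,0)$. The second form in (11) shows that $N_r(z,q)$ is nondecreasing in $r$, while $N_r(z,q)/r^2$ decreases continuously and strictly from $\infty$ to $0$. Define $V(z,q)$ as the unique $r>0$ with $N_r(z,q)=r^2$, and set $V(0,0)=0$. Note that $|q|\le V(z,q)$. The following lemma is proven in Appendix A.2.

**Lemma 6.1.** *Suppose that (5), (9), and (10) hold. Then $V_k=V(z_k,q_k)$ satisfies*
$$
V_k^2\ge V_{k+1}^2+\varepsilon V_{k+1},\qquad \varepsilon=\min\{k_2-L,\;k_1\sqrt c-c,\;c-k_2-L\}>0. \tag{12}
$$

*Proof of Theorem 3.1.* Summing (12) gives $\varepsilon\sum_{k\ge3}V_k\le V_2^2$. Thus $q_k\to0$, and so $d_k=q_k-q_{k+1}\to0$. By (10), $z_k=0$ eventually, and the first equation in (9) then gives $q_k=0$ eventually.

Choose $K\ge2$ such that $z_k=q_k=0$ for all $k\ge K$. For these $k$, one has $v_k=-w_{k-2}$, and (8) gives $x_k=w_{k-1}-w_{k-2}$.

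It remains to bound $x$ between the samples. For $k\ge K$, $|x_k|\le L<k_2$ implies $u_k=v_k-2x_k=-x_k-w_{k-1}$. Moreover, $|w(k+\tau)-w_{k-1}|\le L(\tau+\frac12)$ for $\tau\ge0$, because $w_{k-1}$ is the mean of $w$ over $[k-1,k]$. Hence, for $s\in[0,1]$,
$$
|x(k+s)|=\Bigl|(1-s)x_k+\int_0^s\bigl(w(k+\tau)-w_{k-1}\bigr)\mathrm d\tau\Bigr|\le(1-s)L+\frac{s^2+s}{2}L\le L. \qquad\blacksquare
$$

**Remark 6.2.** The proof also bounds $K$. If $V_{k+1}\ge\varepsilon/3$, then (12) implies $V_k\ge V_{k+1}+\varepsilon/3$. With $n=\lceil3V_2/\varepsilon\rceil$, it follows that $V_k\le\varepsilon/3$, and hence $|d_k|\le2\varepsilon/3<k_2-L$, for all $k\ge n+2$. Thus $K=n+4$ is admissible in Theorem 3.1, with $V_2$ and $\varepsilon$ computed in the normalized variables.

### 6.2 Saturated Control Input

The key step is a recursion for the demand. Let $e_k=\hat u_k-u_k$ be the part of the demand that the actuator cuts off. The function $\sigma$ is nondecreasing with Lipschitz constant one, and $\sigma((\hat u_k-v_k)/2)=-\sigma(x_k)$ by Lemma 5.1(a). The update in (6) therefore has the form
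$$
v_{k+1}=v_k-\sigma(x_k)-\mu_ke_k=\hat u_k+\psi(x_k)-\mu_ke_k \tag{13}
$$
for some $\mu_k\in[0,\frac12]$. By (2) and the mean value theorem,
$$
\psi(x_{k+1})-\psi(x_k)=\theta_k(u_k+w_k),
$$
where $\theta_k$ is the slope of $\psi$ at a point between $x_k$ and $x_{k+1}$. Inserting both relations into $\hat u_{k+1}=v_{k+1}-\psi(x_{k+1})-\sigma(x_{k+1})$ gives
$$
\hat u_{k+1}=(1-\mu_k)e_k+\bigl[(1-\theta_k)u_k-\theta_kw_k\bigr]-\sigma(x_{k+1}). \tag{14}
$$
The bracket is a convex combination of $u_k$ and $-w_k$, so its modulus is at most $U-\theta_k(U-W)$. Since $|e_k|+U=\max\{|\hat u_k|,U\}$, it follows that
$$
|\hat u_{k+1}|\le\max\{|\hat u_k|,U\}-\bigl(\theta_k(U-W)-k_2\bigr). \tag{15}
$$

Only a lower bound on $\theta_k$, that is, an upper bound on $|x_k|$, is still missing. It is supplied by the next lemma, proven in Appendix A.3. Both the lemma and the theorem use the following obvious fact for real sequences and constants $\gamma>0$, $A\in\mathbb R$:
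$$
a_{k+1}\le\max\{a_k-\gamma,\,A\}\ \text{ eventually}\quad\Longrightarrow\quad a_k\le A\ \text{ eventually}. \tag{16}
$$

**Lemma 6.3.** *Let $|w|\le W$, $U>W+k_2$, and $\delta\in(0,k_2]$, and define $X$ by $\psi(X)=U+W+\delta$. Then every trajectory of (2), (6) eventually satisfies $|v_k|\le U+\delta$ and $|x_k|\le X$.*

*Proof of Theorem 4.1.* By (7), one can choose $\delta\in(0,k_2]$ such that
$$
k_1^2(U-W-k_2)>2k_2(U+W+\delta-k_2). \tag{17}
$$
Take $X$ from Lemma 6.3. Since $\psi(X)>k_2=\psi(k_2)$, one has $X>k_2$ and $k_1\rho(X)=U+W+\delta-k_2$. Lemmas 5.1(c) and 6.3 show that, eventually,
$$
\theta_k\ge\psi'(X)=\frac{k_1^2}{k_1^2+2(U+W+\delta-k_2)}.
$$
Inequality (17) is equivalent to $\gamma:=\psi'(X)(U-W)-k_2>0$. Thus (15) gives $|\hat u_{k+1}|\le\max\{|\hat u_k|-\gamma,U\}$ eventually. By (16), $|\hat u_k|\le U$ holds from some index $k_0$ on.

For $k\ge k_0$ one has $e_k=0$, so by (13) the controller (6) coincides with (4). Furthermore, (7) implies $k_1^2>2k_2>k_2+L$. Theorem 3.1, applied with initial time $k_0$, yields (3). $\blacksquare$

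## 7 Conclusion

The two convergence theorems of Seeber and Andritsch (2025) were proven by elementary means. The gain conditions without saturation were seen to amount to three inequalities, one for each pair of edges of a hexagon. With saturation, a single recursion for the demand showed both that the actuator leaves saturation and that it does not return, under a slightly weaker gain condition than the original one. The conditions (5) and (7) are sufficient, and their necessity is not claimed. It would be of interest to see whether polytopes also give certificates that can be checked by hand for higher-order algorithms.

## Appendix A Proofs

### A.1 Proof of Lemma 5.1

For $|x|\le k_2$, one has $\rho(x)=0$, $\psi(x)=\sigma(x)=x$, and $\varphi(x)=2x$, so the stated identities hold. By oddness, it remains to consider $x>k_2$. There, $\sigma(x)=k_2$ and $\sqrt{x-\lambda}=\rho(x)+k_1/2$, and $\rho$ increases from $0$ to $\infty$. Substitution gives
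$$
\varphi(x)=2k_2+k_1\rho(x),\qquad x=k_2+k_1\rho(x)+\rho(x)^2,\qquad\psi'(x)=\frac{k_1}{k_1+2\rho(x)}.
$$
These relations prove (a), (b), and (c), respectively. For (c), note that both one-sided slopes at $x=k_2$ equal one. $\square$

### A.2 Proof of Lemma 6.1

Write $(z,q)=(z_{k+1},q_{k+1})$ and $r=V_{k+1}$. The claim is trivial for $r=0$, so let $r>0$. It will first be shown that
$$
N_r(z_k,q_k)\ge r^2+\varepsilon r. \tag{18}
$$
Relations (9)–(11) are unaffected by changing the signs of all states and of $d_k$. One may therefore assume that $z>0$, or that $z=0$ and $q<0$. Then
$$
z_k=z+k_1\sqrt z-q,\qquad q_k=q+d_k.
$$
By (11), $N_r(z,q)=r^2$ implies $cz\le r^2$ and $q\le r$, and at least one of the following three cases occurs.

1. If $q=r$, then $z>0$, and (10) gives
$$
rq_k\ge r^2+(k_2-L)r.
$$

2. If $cz=r^2$, then $q\le r$ gives
$$
cz_k=r^2+k_1\sqrt c\,r-cq\ge r^2+(k_1\sqrt c-c)r.
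$$

3. If $cz-rq=r^2$, then $k_1\ge\sqrt c$ and $r\ge\sqrt{cz}$ imply $r(k_1\sqrt z-q)\ge cz-rq=r^2$. Together with (10), this gives
$$
cz_k-rq_k=r^2+c(k_1\sqrt z-q)-rd_k\ge r^2+(c-k_2-L)r.
$$

Each left-hand side is at most $N_r(z_k,q_k)$, which proves (18). In particular, $N_r(z_k,q_k)/r^2>1$, so that $V_k>r$. Since $N_r$ is nondecreasing in $r$,
$$
V_k^2=N_{V_k}(z_k,q_k)\ge N_r(z_k,q_k)\ge r^2+\varepsilon r. \qquad\square
$$

### A.3 Proof of Lemma 6.3

*Bound on $v_k$.* If $|u_k-v_k|\le2k_2$, then $|v_{k+1}|\le(|v_k|+U)/2$, which is the mean of $|v_k|-\delta$ and $U+\delta$. Otherwise, assume by symmetry that $v_k>u_k+2k_2$. Then $-U<v_{k+1}=v_k-k_2$. In both cases,
$$
|v_{k+1}|\le\max\{|v_k|-\delta,\;U+\delta\},
$$
and (16) gives the first claim.

*Bound on $x_k$.* By (16), it suffices to show that $|v_k|\le U+\delta$ implies
$$
|x_{k+1}|\le\max\{|x_k|-k_2,\;X\}.
$$
Assume by symmetry that $x_k\ge0$. Lemma 5.1(b) gives $X\ge\psi(X)>U+W>k_2$, and so $x_{k+1}\ge-U-W>-X$.

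For the upper bound, $u_k=-U$ gives $x_{k+1}\le x_k-(U-W)<x_k-k_2$. If $u_k\ne-U$, then $u_k\le\hat u_k$, and $v_k+w_k\le\psi(X)$ yields
$$
x_{k+1}\le x_k-\psi(x_k)+\psi(X)-\sigma(x_k).
$$
For $x_k\le X$, the right-hand side is at most $X$, because $x-\psi(x)$ is nondecreasing and $\sigma(x_k)\ge0$. For $x_k>X$, it is at most $x_k-k_2$, because $\psi$ is increasing and $\sigma(x_k)=k_2$. $\square$

## References

Acary, V., Brogliato, B., 2010. Implicit Euler numerical scheme and chattering-free implementation of sliding mode systems. *Systems & Control Letters* 59, 284–293.

Andritsch, B., Watermann, L., Koch, S., Reichhartinger, M., Reger, J., Horn, M., 2024. Modified implicit discretization of the super-twisting controller. *IEEE Transactions on Automatic Control* 69. arXiv:2303.15273.

Blanchini, F., 1999. Set invariance in control. *Automatica* 35, 1747–1767.

Brogliato, B., Polyakov, A., Efimov, D., 2020. The implicit discretization of the supertwisting sliding-mode control algorithm. *IEEE Transactions on Automatic Control* 65, 3707–3713.

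Hanus, R., Kinnaert, M., Henrotte, J.-L., 1987. Conditioning technique, a general anti-windup and bumpless transfer method. *Automatica* 23, 729–739.

Levant, A., 1993. Sliding order and sliding accuracy in sliding mode control. *International Journal of Control* 58, 1247–1263.

Polyakov, A., Efimov, D., Perruquetti, W., 2015. Finite-time and fixed-time stabilization: Implicit Lyapunov function approach. *Automatica* 51, 332–340.

Seeber, R., 2024. Proper implicit discretization of arbitrary-order robust exact differentiators. arXiv:2404.02770.

Seeber, R., Andritsch, B., 2025. Proper implicit discretization of the super-twisting controller—without and with actuator saturation. *Automatica* 173, 112027. arXiv:2406.16094.

Seeber, R., Horn, M., 2017. Stability proof for a well-established super-twisting parameter setting. *Automatica* 84, 241–243.

Seeber, R., Reichhartinger, M., 2020. Conditioned super-twisting algorithm for systems with saturated control action. *Automatica* 116, 108921.

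Zapf, M., Andritsch, B., Fridman, L., Horn, M., 2026. Implicit discretization of PID-like sliding-mode control with third-order output accuracy. arXiv:2611.17863.

Zapf, M., Moreno, J.A., Horn, M., 2026. Automatic discovery and exact certification of Lyapunov functions for homogeneous sliding-mode algorithms. arXiv:2612.02656.
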